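\documentclass[10pt,twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{times}
\usepackage[small]{caption}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{xspace}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\woodelf}{\textsc{Woodelf}\xspace}
\newcommand{\wpp}{\textsc{Woodelf++}\xspace}
\newcommand{\whd}{\textsc{WoodelfHD}\xspace}
\newcommand{\ours}{\textsc{LookupPD}\xspace}
\newcommand{\aopdiv}{Any-Order-PDIVs\xspace}
\newcommand{\PDV}{\mathit{PDV}}
\newcommand{\PDIV}{\mathit{PDIV}}

\title{\textbf{One Lookup per Leaf: A Simple and Unified Proof of the\\ Partial Dependence Bounds for Decision Tree Ensembles}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

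\maketitle

\begin{abstract}
Partial Dependence Interaction Values (PDIVs) split a prediction into one term for each set of features. Wettenstein, Nadel and Boker showed that, for $T$ trees of depth $D$ with $L$ leaves each, all PDIVs of $n$ rows against $m$ background rows can be computed in time $O(mTL+nTL2^D+TL4^D)$. Their proof encodes the ensemble by Boolean cubes, runs the matrix-based \woodelf algorithm, and amortizes its cost over the cubes.

We give a direct proof. The contribution of a leaf to a PDIV is its weight times a single signed entry of a histogram of the background data. This follows from the distributive law, and the running time follows by counting lookups. No cubes, matrices or amortization are needed, and the term $TL4^D$ drops to $TL2^DD$. The same identity yields their bounds for exact and approximate Partial Dependence Plots (PDPs) and for Joint-PDPs.
\end{abstract}

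\section{Introduction}

Partial dependence explains a model by fixing some of its inputs and averaging over the others. The \wpp paper~\citep{woodelfpp} bounds the cost of three such tasks on decision tree ensembles. We recall the tasks, review the existing argument, and then derive all three bounds from one formula.

\subsection{Partial Dependence Plots (PDP and Joint-PDP)}

Let $M$ be a model on the features $1,\dots,f$, and let $B$ be a \emph{background} dataset with $m\ge1$ rows. For rows $c,b$ and a feature set $S$, the row $(c_S,b_{\bar S})$ agrees with $c$ on $S$ and with $b$ elsewhere.

\begin{definition}[Partial Dependence Value (PDV)]
\label{def:pdv}
The PDV of a feature set $S$ at a row $c$ is
\begin{equation}
\PDV_S(c)=\frac1m\sum_{b\in B}M(c_S,b_{\bar S}).
\end{equation}
\end{definition}

Suppose that $k$ values are given for each feature. The \emph{PDP} task~\citep{friedman} asks for the PDV of every single feature at each of its $k$ values. The \emph{Joint-PDP} task asks for the PDV of every feature pair at each of its $k^2$ value pairs.

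\subsection{Partial Dependence Interaction Value (PDIV)}

Inclusion--exclusion isolates the part of a PDV that no smaller feature set accounts for. The resulting terms also determine the interventional SHAP values~\citep{hiabu}.

\begin{definition}[Partial Dependence Interaction Value (PDIV)]
\label{def:pdiv}
The PDIV of a feature set $X$ at a row $c$ is
\begin{equation}
\PDIV_X(c)=\sum_{S\subseteq X}(-1)^{|X|-|S|}\,\PDV_S(c).
\end{equation}
Its \emph{order} is $|X|$.
\end{definition}

Given a \emph{consumer} dataset $C$ with $n\ge1$ rows, the \emph{\aopdiv} task asks for $\PDIV_X(c)$ for every $c\in C$ and every $X$. Zero values may be omitted.

\begin{figure}[t]
\centering
\fbox{\parbox{0.93\columnwidth}{
$\boldsymbol{m}$: background rows;
$\boldsymbol{n}$: consumer rows;
$\boldsymbol{f}$: features;
$\boldsymbol{k}$: plotted values per feature;
$\boldsymbol{T}$: trees;
$\boldsymbol{L}$: maximum number of leaves in a tree;
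$\boldsymbol{D}\ge1$: maximum number of splits on a root-to-leaf path.}}
\caption{\label{fig:notations}Notations.}
\end{figure}

\begin{table*}[t]
\centering
\small
\renewcommand{\arraystretch}{1.5}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|c|c}
\textbf{Task} & \textbf{\wpp} & \textbf{This paper}\\\hline
\aopdiv, Sect.~\ref{sec:pdivs} & $O(mTL+nTL2^D+TL4^D)$ & $O(mTL+nTL2^D+TL2^DD)$\\
Exact PDP, Sect.~\ref{sec:pdp} & $O(mTL+kTLD+TL2^DD)$ & $O(mTL+kTLD+2^D)$\\
Approximate PDP, Sect.~\ref{sec:pdp} & $O(kTLD+TL2^DD)$ & $O(kTLD+TL2^D)$\\
Joint-PDP, Sect.~\ref{sec:joint} & $O(mTL+k^2(f^2\!+\!TLD^2)\log f+TL2^DD^2)$ & $O(mTL+k^2(f^2\!+\!TLD^2)+2^D)$
\end{tabular}
\caption{\label{tab:complexity}The bounds of \citet{woodelfpp} and the bounds proved here, in the notation of Fig.~\ref{fig:notations}. In each row, the right bound implies the left one.}
\end{table*}

\subsection{\wpp and Related Work}
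\label{sec:related}

FastPD~\citep{fastpd} solves \aopdiv in time exponential in the number of features of a \emph{tree}. The main result of \citet{woodelfpp} is a bound exponential only in the length of a \emph{path}:
\begin{equation}
\label{eq:target}
O(mTL+nTL2^D+TL4^D).
\end{equation}
Their proof has four stages, of which the first two come from \woodelf~\citep{woodelf}.
\begin{enumerate}
\item At each leaf, every row is summarized by a decision pattern. Pairs of consumer and background patterns are translated into $3^D$ Boolean cubes.
\item A linear function of cubes is tabulated in sparse matrices, one per feature set, which are multiplied by the histogram of background patterns. A general theorem bounds the total cost in terms of the average cost per cube.
\item A case analysis gives the PDIVs of one cube.
\item A bijection with $\{1,2,3,4\}^D$ shows that the average cost per cube is $O((4/3)^D)$.
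\end{enumerate}
PDP and Joint-PDP each need their own function of cubes and their own count. Joint-PDP also uses a consumer dataset built from binary codes of the features.

\whd~\citep{woodelfhd} speeds up the second stage by a Strassen-like scheme that takes $O(2^DD)$ time per matrix. Applied as stated to the $2^D$ feature sets of a path, it takes $O(4^DD)$ time per leaf. TreeSweeper~\citep{treesweeper} computes single-feature PDPs, also for classifiers, in $O(kf+mTLD)$ time.

Several of our ingredients are known. Collecting background statistics along tree paths appears in \citep{zern}. The histogram we use and the bit-mask traversal that computes it are those of \woodelf, in the one-bit-per-feature form of \whd, which credits the merging of repeated features to \citet{gputreeshap}. Writing an inclusion--exclusion sum as a product of differences is classical; see \citep{kuo}. \citet[Eq.~2]{retry} use that product for a leaf in the path-dependent (approximate) setting, and \citet{proxyshap} give a closed form for a single indicator game, as in the third stage above.

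\subsection{Contributions}

What we add is the observation that, once the leaf, the consumer and the feature set are fixed, \emph{only one background pattern contributes}. Averaging over $B$ is then a lookup. This has two consequences:
\begin{enumerate}
\item \textbf{A short proof for \aopdiv}: One identity (Proposition~\ref{prop:lookup}) and a loop count prove Formula~\ref{eq:target}. Of the four stages, only the patterns and their histogram remain, and we construct both from scratch.
\item \textbf{One argument for all tasks}: PDP and Joint-PDP are the cases $|X|\le1$ and $|X|\le2$ of the identity. The approximate variants use different numbers in place of the histogram. Table~\ref{tab:complexity} lists the resulting bounds.
\end{enumerate}
Our claims concern correctness and operation counts; we report no experiments.

\section{Preliminaries}

\subsection{Decision Trees and Violation Sets}

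Each inner node of a decision tree has a \emph{split}, which reads one feature of a row and sends the row to one of two children. Each leaf $\ell$ has a weight $w_\ell$. The prediction $M(x)$ of an ensemble is the total weight of the leaves that $x$ reaches, one in each tree. Let $P_\ell$ be the set of features read on the path to $\ell$. A feature may be read several times, and $|P_\ell|\le D$.

\begin{definition}[Violation Set; Histogram]
\label{def:violation}
The \emph{violation set} $Z_\ell(x)\subseteq P_\ell$ consists of the features $i$ such that some split on $i$ along the path to $\ell$, when applied to $x$, points off that path. The \emph{histogram} of $\ell$ is
\[
h_\ell(A)=\frac1m\sum_{b\in B}[Z_\ell(b)=A],\qquad A\subseteq P_\ell,
\]
where $[\cdot]$ is $1$ for a true statement and $0$ for a false one.
\end{definition}

Thus $x$ reaches $\ell$ exactly when $Z_\ell(x)=\emptyset$, and whether $i\in Z_\ell(x)$ depends only on the value $x[i]$.

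\subsection{Cost Model}

As in \woodelf and \wpp, evaluating a split, accessing an array, and performing an operation on numbers or $D$-bit masks each take constant time. Like \citet{woodelfpp}, we discard the features that the model never reads, so $f\le TL$.

\section{\aopdiv by Lookup}
\label{sec:pdivs}

We first express every PDIV through the histograms, and then evaluate that expression as written.

\begin{proposition}
\label{prop:lookup}
For every row $c$ and feature set $X$,
\begin{equation}
\label{eq:lookup}
\PDIV_X(c)=\!\!\sum_{\ell:\,X\subseteq P_\ell}\!\! w_\ell\,(-1)^{|X\cap Z_\ell(c)|}\,h_\ell\bigl(X\setminus Z_\ell(c)\bigr),
\end{equation}
where $\ell$ ranges over the leaves of all trees.
\end{proposition}

\begin{proof}
Fix a leaf $\ell$ and a row $b\in B$. Put $\gamma_i=[i\notin Z_\ell(c)]$, $\beta_i=[i\notin Z_\ell(b)]$ and $A=X\setminus Z_\ell(c)$. The indicator that $(c_S,b_{\bar S})$ reaches $\ell$ is $\prod_{i\in S}\gamma_i\prod_{i\notin S}\beta_i$, and
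\begin{equation}
\label{eq:product}
\begin{split}
&\sum_{S\subseteq X}(-1)^{|X|-|S|}\prod_{i\in S}\gamma_i\prod_{i\notin S}\beta_i\\
&\quad=\prod_{i\in X}(\gamma_i-\beta_i)\prod_{i\notin X}\beta_i\\
&\quad=(-1)^{|X\cap Z_\ell(c)|}\prod_{i\in A}(1-\beta_i)\prod_{i\notin A}\beta_i .
\end{split}
\end{equation}
The first equality is the distributive law. The second holds because $\gamma_i=1$ on $A$ and $\gamma_i=0$ on $X\cap Z_\ell(c)$. Apart from its sign, the last line is $[Z_\ell(b)=A]$. It vanishes unless $X\subseteq P_\ell$, since $Z_\ell(b)=A$ implies $X\subseteq Z_\ell(b)\cup Z_\ell(c)$. Now multiply by $w_\ell$, sum over $\ell$, and average over $b$.
\end{proof}

\paragraph{An example.}
Consider one leaf of weight $1$ whose path requires $\textit{age}<50$ (feature $1$) and $\textit{pressure}<100$ (feature $2$). A consumer with age $30$ and pressure $150$ has $Z_\ell(c)=\{2\}$. For the histogram in the first row below, Defs.~\ref{def:pdv} and~\ref{def:pdiv} give the leaf's contributions in the other two rows.
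\begin{center}
\begin{tabular}{l|rrrr}
$X$ & $\emptyset$ & $\{1\}$ & $\{2\}$ & $\{1,2\}$\\\hline
$h_\ell(X)$ & $0.4$ & $0.3$ & $0.2$ & $0.1$\\
$\PDV_X(c)$ & $0.4$ & $0.7$ & $0$ & $0$\\
$\PDIV_X(c)$ & $0.4$ & $0.3$ & $-0.4$ & $-0.3$
\end{tabular}
\end{center}
The last row is $h_\ell(X\setminus\{2\})$, negated when $2\in X$.

\paragraph{The algorithm.}
Alg.~\ref{alg:lookup} adds up Formula~\ref{eq:lookup} leaf by leaf, for all orders up to a parameter $s\ge1$. Its output maps feature sets to vectors indexed by $C$, each initially zero. A set of size at most $s$ that receives no vector is contained in no $P_\ell$, so its PDIVs are zero.

\begin{algorithm}[t]
\caption{All PDIVs of Order at Most $s$}
\label{alg:lookup}
\begin{algorithmic}[1]
\Function{LookupPD}{$M,C,B,s$}
\State $h\gets$ an array of $2^D$ zeros; $\mathit{out}\gets\{\}$ \label{line:init}
\For{each leaf $\ell$, with $Z=Z_\ell$ on $B$ and $C$} \label{line:traverse}
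  \State \textbf{for} $b\in B$ \textbf{do} $h[Z(b)]\mathrel{+}=1/m$ \label{line:fill}
  \For{$X\subseteq P_\ell$ with $|X|\le s$} \label{line:subsets}
    \State let $y$ refer to the vector $\mathit{out}[X]$ \label{line:key}
    \For{$c\in C$}
      \State $y[c]\mathrel{+}=w_\ell(-1)^{|X\cap Z(c)|}h[X\!\setminus\! Z(c)]$ \label{line:add}
    \EndFor
  \EndFor
  \State \textbf{for} $b\in B$ \textbf{do} $h[Z(b)]\gets0$ \label{line:clear}
\EndFor
\State \Return $\mathit{out}$
\EndFunction
\end{algorithmic}
\end{algorithm}

\paragraph{Complexity.}
Let $N_s=\sum_{j=0}^{s}\binom Dj$. A leaf spends $O(m)$ time on its histogram and visits at most $N_s$ sets $X$. For each set it spends $O(s)$ time finding the output vector and makes $n$ lookups. Appendix~\ref{app:complexity} checks these costs line by line, which proves:

\begin{theorem}
\label{thm:main}
\ours computes all PDIVs of order at most $s$, for all rows of $C$, in time
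\[
O\bigl(2^D+mTL+(n+s)\,TL\,N_s\bigr).
\]
In particular, with $s=D$ it solves \aopdiv in time $O(mTL+nTL2^D+TL2^DD)$.
\end{theorem}

Since $D\le2^D$, this establishes Formula~\ref{eq:target}. The two bounds have the same order when $n\ge2^D$; the smaller last term matters only for fewer consumers.

\paragraph{Where the $4^D$ came from.}
On a path with $D$ distinct features, the cubes of \wpp correspond to the disjoint pairs $(Z_\ell(c),Z_\ell(b))$, and its amortized analysis counts the triples $(Z_\ell(c),Z_\ell(b),X)$ for which Formula~\ref{eq:product} is nonzero. Here $Z_\ell(c)$ and $X$ are arbitrary and determine $Z_\ell(b)$. So there are $4^D$ triples, or $(4/3)^D$ per cube, which recovers Proposition~1 of \citet{woodelfpp}. In other words, each of their matrices has just one nonzero entry per row. Formula~\ref{eq:lookup} names that entry, so the matrices need not be built.

\section{PDP by Lookup}
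\label{sec:pdp}

\paragraph{Exact PDP.}
Following \citet{woodelfpp}, form consumers $c_1,\dots,c_k$, where $c_t$ holds the $t$-th given value of every feature. By Def.~\ref{def:pdiv},
\[
\PDV_{\{i\}}(c_t)=\PDIV_\emptyset(c_t)+\PDIV_{\{i\}}(c_t).
\]
It therefore suffices to apply Theorem~\ref{thm:main} with $s=1$ and $n=k$, and then make $kf\le kTL$ additions:
\[
\text{Exact PDP: }O(mTL+kTLD+2^D).
\]
The given values are arbitrary, so this includes their \emph{Full PDP}, which takes the values from the split thresholds.

\paragraph{Approximate PDP.}
The approximation of \citet{friedman} uses no background data. To evaluate a PDV of $S$, it follows $c$ at splits on features in $S$. At every other split it follows both edges, weighting each by the fraction of the node's training rows that took it. Let $q_{\ell,i}$ be the product of these fractions over the splits on $i$ along the path to $\ell$; it is $1$ for $i\notin P_\ell$. The coefficient of $w_\ell$ in the approximate PDV is then $\prod_{i\in S}\gamma_i\prod_{i\notin S}q_{\ell,i}$.

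Formula~\ref{eq:product} holds for arbitrary real $\beta_i$, so take $\beta_i=q_{\ell,i}$. Any $i\in X\setminus P_\ell$ gives a factor $\gamma_i-\beta_i=0$. Hence Formula~\ref{eq:lookup} computes the approximate PDIVs if we put
\[
h_\ell(A)=\prod_{i\in A}(1-q_{\ell,i})\prod_{i\in P_\ell\setminus A}q_{\ell,i}.
\]
Adding one feature at a time fills this table in $O(1+2+\dots+2^D)=O(2^D)$ steps. In each of our bounds, $TL2^D$ thus replaces $mTL+2^D$. In particular:
\[
\text{Approximate PDP: }O(kTLD+TL2^D).
\]

\section{Joint-PDP by Lookup}
\label{sec:joint}

The same $k$ consumers suffice for pairs. Let $X=\{i,j\}$, and let $c$ take feature $i$ from $c_t$ and feature $j$ from $c_u$. Formula~\ref{eq:lookup} depends on $c$ only through the sets
\[
X\cap Z_\ell(c)=\bigl(\{i\}\cap Z_\ell(c_t)\bigr)\cup\bigl(\{j\}\cap Z_\ell(c_u)\bigr),
\]
each of which takes three mask operations. Run Alg.~\ref{alg:lookup} with $s=2$, and when $|X|=2$ let the innermost loop and the output vector range over the $k^2$ pairs $(t,u)$. Each leaf now makes $O(k^2D^2)$ lookups. By Def.~\ref{def:pdiv}, each of the $O(k^2f^2)$ requested values is a sum of four known numbers:
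\[
\PDV_{\{i,j\}}(c)=\sum_{Y\subseteq\{i,j\}}\PDIV_Y(c).
\]
Keeping the vectors of the pairs in an $f\times f$ array, we obtain:
\[
\text{Joint-PDP: }O\bigl(mTL+k^2(f^2+TLD^2)+2^D\bigr).
\]

\section{Conclusion}

Up to sign and the leaf's weight, the background histogram of a leaf already lists that leaf's contribution to every interaction value of every consumer. Reading off the right entries proves the \wpp bounds for \aopdiv, PDP and Joint-PDP, without passing through Boolean formulas or matrix products.

\begin{thebibliography}{99}
\small

\bibitem[Friedman(2001)]{friedman}
Jerome H. Friedman.
Greedy function approximation: A gradient boosting machine.
\emph{The Annals of Statistics}, 29(5):1189--1232, 2001.

\bibitem[Hiabu et~al.(2023)]{hiabu}
Munir Hiabu, Joseph T. Meyer, and Marvin N. Wright.
Unifying local and global model explanations by functional decomposition of low dimensional structures.
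In \emph{AISTATS}, PMLR 206:7040--7060, 2023.

\bibitem[Kim et~al.(2026)]{retry}
Ungsik Kim, Wooseung Kang, Sangmin Choi, and Suwon Lee.
ReTRY: Reusable tree representations yielding explanations across interaction orders and indices.
arXiv:2612.16101, 2026.

\bibitem[Kuo et~al.(2010)]{kuo}
Frances Y. Kuo, Ian H. Sloan, Grzegorz W. Wasilkowski, and Henryk Wo\'zniakowski.
On decompositions of multivariate functions.
\emph{Mathematics of Computation}, 79(270):953--966, 2010.

\bibitem[Liu et~al.(2025)]{fastpd}
Jinyang Liu, Tessa Steensgaard, Marvin N. Wright, Niklas Pfister, and Munir Hiabu.
Fast estimation of partial dependence functions using trees.
In \emph{ICML}, PMLR 267:39496--39534, 2025.

\bibitem[Mitchell et~al.(2022)]{gputreeshap}
Rory Mitchell, Eibe Frank, and Geoffrey Holmes.
GPUTreeShap: Massively parallel exact calculation of SHAP scores for tree ensembles.
\emph{PeerJ Computer Science}, 8:e880, 2022.

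\bibitem[Nadel and Wettenstein(2026)]{woodelf}
Alexander Nadel and Ron Wettenstein.
From decision trees to Boolean logic: A fast and unified SHAP algorithm.
In \emph{AAAI}, 40(29):24476--24485, 2026. Full version: arXiv:2511.09376.

\bibitem[Thies et~al.(2026)]{proxyshap}
Santo M. A. R. Thies, Hubert Baniecki, R. Teal Witter, Eyke H\"ullermeier, Maximilian Muschalik, and Fabian Fumagalli.
Proxy-based approximation of Shapley and Banzhaf interactions.
arXiv:2605.22738, 2026.

\bibitem[Wettenstein et~al.(2026a)]{woodelfpp}
Ron Wettenstein, Alexander Nadel, and Udi Boker.
Woodelf++: A fast and unified partial dependence plot algorithm for decision tree ensembles.
arXiv:2605.14578, 2026.

\bibitem[Wettenstein et~al.(2026b)]{woodelfhd}
Ron Wettenstein, Alexander Nadel, and Udi Boker.
WOODELF-HD: Efficient Background SHAP for high-depth decision trees.
arXiv:2604.10569, 2026.

\bibitem[Wettenstein et~al.(2026c)]{treesweeper}
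Ron Wettenstein, Alexander Nadel, and Udi Boker.
TreeSweeper: Expected permutation feature importance for decision tree ensembles.
arXiv:2612.14985, 2026.

\bibitem[Zern et~al.(2023)]{zern}
Artjom Zern, Klaus Broelemann, and Gjergji Kasneci.
Interventional SHAP values and interaction values for piecewise linear regression trees.
In \emph{AAAI}, 37(9):11164--11173, 2023.

\end{thebibliography}

\appendix

\section{Complexity Analysis}
\label{app:complexity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Correctness is Proposition~\ref{prop:lookup}, which also shows that PDIVs of order above $D$ vanish. We bound the cost of each line of Alg.~\ref{alg:lookup}.
\begin{enumerate}
\item \textbf{Line~\ref{line:traverse}.} Traverse each tree from its root, carrying the sorted list of features met so far and one mask per row, all initially empty. A feature receives the next unused bit when it first appears on the path. To descend an edge of a split on $i$, copy this state and set the bit of $i$ for each row that the split sends the other way. At a leaf $\ell$, the list is $P_\ell$ and the masks are the sets $Z_\ell(x)$. Each of the fewer than $2TL$ nodes costs $O(m+n+D)$.

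\item \textbf{Lines~\ref{line:init}, \ref{line:fill} and~\ref{line:clear}.} The array is created once, in $O(2^D)$ time. Filling and clearing it takes $O(m)$ time per leaf.

\item \textbf{Lines~\ref{line:subsets} and~\ref{line:key}.} Backtracking over $P_\ell$ produces each $X$, as a mask and as a sorted list, in $O(s)$ time. The lists are the keys of $\mathit{out}$. There are at most $TLN_s$ of them and they do not depend on the data, so we can radix sort them beforehand and assign equal keys the same vector. This takes $O(s(f+TLN_s))=O(sTLN_s)$ time, and zeroing the vectors takes $O(nTLN_s)$.

\item \textbf{Line~\ref{line:add}.} This line runs at most $nTLN_s$ times, each in constant time. The sign is read from a table over all masks, built once in $O(2^D)$ time from $\sigma(0)=1$, $\sigma(2a)=\sigma(a)$ and $\sigma(2a+1)=-\sigma(a)$.
\end{enumerate}
As $D\le N_s$, the total is $O(2^D+mTL+(n+s)TLN_s)$. For $s=D$ we have $N_s=2^D$.
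\end{proof}

\end{document}
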